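\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{How Far Can Bagging Improve an Equal-Width Histogram?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the average of $B$ equal-width histograms computed on bootstrap samples of $n$ real observations, when the bin width and the origin may be selected anew on each sample. Suppose that the density $f$ has bounded variation and four square integrable derivatives, and that $\Prob(|f'(X)|\le r)=O(r)$, as for the normal density. We prove that the smallest mean integrated squared error over all selection rules has the exact order
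\[
\min\{n^{-2/3}B^{-1/3},\;n^{-4/7}B^{-5/7}\}+n^{-8/9}.
\]
The lower bound covers rules that know $f$, and the upper bound is reached by a rule that sees only the bootstrap sample. For the same densities, no rule takes the bagged frequency polygon below the order $n^{-4/5}$, nor the bagged kernel estimator with a nonnegative symmetric kernel of finite variance.\\
\textbf{keywords}: density estimation, bagging, histogram, frequency polygon, kernel density estimator, lower bound.
\end{abstract}

\section{Introduction}\label{sec:intro}

The classical estimators of a smooth univariate density come with a familiar ranking. In Mean Integrated Squared Error (MISE), the histogram converges at the rate $n^{-2/3}$, while the frequency polygon and the kernel estimator converge at the rate $n^{-4/5}$ \cite{scottbook}. The histogram is also the one that changes most when its grid is moved. Since Bagging is expected to help unstable procedures more than stable ones \cite{breiman,by}, one may ask whether the ranking survives aggregation.

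Bagged histograms (BagHist) were examined by simulation in \cite{bg}. Bourel and Cugliari \cite{bc} add bagged frequency polygons (BagFP) and bagged kernel estimators (BagKDE). Their algorithm selects the bandwidth on every bootstrap sample. Their theorem, whose proof treats the bandwidth as deterministic, gives $L^2$ consistency of the three methods. With a deterministic grid the bootstrap mean of each estimator is the estimator itself, so any gain must come from the selection step. We determine the order of the largest possible gain.

It is well known that averaging over grids removes the first order bias of the histogram. This gives the rate $n^{-4/5}$ for the averaged shifted histogram \cite{ash} and motivates its random version \cite{rash}. The same effect lets purely random forests \cite{ag}, Mondrian forests \cite{mgs} and histogram transform ensembles \cite{hang} exploit up to two derivatives. Faster rates have been obtained by leaving the class of averages, through nonlinear extrapolation \cite{ts}, splines fitted to bin counts \cite{minnotte} or signed combinations of forests \cite{cku}. Convex aggregation \cite{rt} competes with the best average of given estimators, but does not say how good this average is. To our knowledge, $n^{-4/5}$ is the best rate previously established for a convex combination of equal-width histograms of a smooth density.

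In this work we show that such an average can reach $n^{-8/9}$ and can go no further. The lower bound holds at every density of bounded variation with a bounded continuous second derivative. The upper bound requires four square integrable derivatives and that $f'$ is seldom small. The two bounds match for every number $B$ of bootstrap samples. BagFP and BagKDE cannot pass $n^{-4/5}$, so optimal Bagging reverses the ranking.

The mechanism can be described informally. The leading bias of a histogram of width $h$ is $f'$ times a sawtooth of period $h$. A uniformly distributed origin averages the sawtooth to zero, whereas a nonuniform origin can leave a sinusoid with a prescribed phase. By using many widths we can therefore add $f'$ times a prescribed small function, and we choose this function so that \emph{the bias cancels the sampling noise}. This is possible roughly where $f'^2\ge h$. The variance is then paid only near the critical points and in the tails, on a set of probability about $h^{1/2}$. The usual balance $h^4+(nh)^{-1}$ becomes $h^4+h^{1/2}(nh)^{-1}$, whose minimum has order $n^{-8/9}$.

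Two borrowed devices turn this construction into a rule. Fitting a constrained estimator to a higher order pilot follows Doosti and Hall \cite{dh}, who perturb the data in a kernel estimator. Replacing a mixture by a finite list is Maurey's sampling argument \cite{pisier}.

Section \ref{sec:est} fixes the notation. Section \ref{sec:bag} defines the bagged estimators and proves the lower and upper bounds. Section \ref{sec:ex} gives examples and the exact rate for densities with a flat mode, and Section \ref{sec:concl} concludes.

\section{The base estimators}\label{sec:est}

Let $\LL=(X_1,\dots,X_n)$ be an independent sample from a law $P$ with density $f$ on $\RR$. We write $\nu(g)=\int g\,d\nu$ and identify a density with its measure. The norm and inner product of $L^2(\RR)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. We put $e_\omega(x)=e^{2\pi i\omega x}$, $\FF g(\omega)=\int ge_{-\omega}$ and $K_h=h^{-1}K(\cdot/h)$. The positive constants $c,C$ may depend on $f$ and on the kernel, but never on $n$, $B$ or the selection rule.

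A width $h>0$ and an origin $t\in\RR$ define the bins $[t+jh,t+(j+1)h)$, $j\in\mathbb Z$. Each base estimator applies to an empirical measure an operator of the form
\begin{equation}\label{eq:S}
S_{h,t}\nu(x)=\int K_h\bigl(x-m(y)\bigr)\,\nu(dy).
\end{equation}
\begin{itemize}
\item \emph{Histogram.} Here $m(y)$ is the midpoint of the bin containing $y$ and $K=\ind_{[-1/2,1/2)}$. We denote this operator by $H_{h,t}$. On $L^2$ it is the orthogonal projection on the functions that are constant on each bin.
\item \emph{Frequency polygon.} The map $m$ is the same, and $K$ is the triangular kernel $\Lambda(u)=(1-|u|)_+$.
\item \emph{Kernel density estimator.} Here $m(y)=y$, and $K$ is a fixed symmetric, square integrable probability density with finite variance.
\end{itemize}
We use the following conditions, where $k\ge1$.
\begin{itemize}
\item[(A)] $f$ is twice continuously differentiable, $f''$ is bounded and $f'$ is integrable.
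\item[(S)] $f$ and its weak derivatives up to order four belong to $L^2(\RR)$.
\item[(M$_k$)] $\Prob(|f'(X_1)|\le r)\le Cr^{1/k}$ for all $r>0$.
\end{itemize}

\section{Bagging with a selected grid}\label{sec:bag}

Let $\LL_1^*,\dots,\LL_B^*$ be bootstrap samples of size $n$, drawn independently with replacement from $\LL$, and let $\mu_b$ be the empirical measure of $\LL_b^*$. A \emph{rule} is a measurable map giving $(h_b,t_b)$ as a function of $(\LL,\LL_b^*,U_b)$, where the $U_b$ are independent auxiliary uniform variables. The map may depend on $n$, $B$ and $f$. It is \emph{data-free} if it uses only $U_b$. The bagged estimator and its MISE are
\[
\hat f=\frac1B\sum_{b=1}^B S_{h_b,t_b}\mu_b,\qquad R=\E\|\hat f-f\|^2 .
\]
This includes BagHist, BagFP and BagKDE of \cite{bc} with any bandwidth selector.

From now on we drop the index $b=1$ and write $S=S_{h,t}$ and $\bar f=\E[S\mu\mid\LL]$. The $B$ terms are nonnegative, and are independent and identically distributed given $\LL$. Hence, when $R$ is finite,
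\begin{equation}\label{eq:R}
R=\Bigl(1-\frac1B\Bigr)\E\|\bar f-f\|^2+\frac1B\,\E\|S\mu-f\|^2\;\ge\;\E\|\bar f-f\|^2 .
\end{equation}
We have $\mu=\sum_iw_i\delta_{X_i}$, where $(nw_i)$ is multinomial and independent of $\LL$. Put
\[
\xi=\mu-P,\qquad \xi_0=\E[\xi\mid\LL]=\frac1n\sum_i\delta_{X_i}-P,\qquad \sigma^2=\sum_iw_i^2 .
\]
Binomial moments give $\E\sigma^2\le2/n$ and $\E\sigma^4\le n\,\E\sum_iw_i^4\le15/n^2$. For $0<v\le\infty$, let $O_v(x)$ be the supremum of $|\xi(I)|$ over the intervals $I\subset[x-v,x+v]$. For $\eta>0$, let $Y_\eta=\sup_{h\ge\eta,\,t}\|H_{h,t}\xi\|^2$.

\begin{lemma}\label{lem:noise}
\begin{enumerate}
\item[(a)] For a bounded complex function $g$,
\[
\E|\xi(g)|^2\le \frac2nP(|g|^2),\qquad \E|\xi(g)|^4\le \frac{C}{n^2}P(|g|^2)^2+\frac{C}{n^3}P(|g|^4).
\]
The same bounds hold for $\xi_0$.
\item[(b)] $\E[O_v(x)^2\mid w]\le C\sigma^2P([x-v,x+v])$ and $\E[Y_\eta\mid w]\le C\sigma^2/\eta$.
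\end{enumerate}
\end{lemma}

\begin{proof}
Given $w$, the measure $\xi=\sum_iw_i(\delta_{X_i}-P)$ is a sum of independent centred terms. Expanding the moments gives (a).

For (b), symmetrization bounds the first expectation by four times that of $\sup_I|\sum_i\varepsilon_iw_i\ind_I(X_i)|^2$, with independent random signs $\varepsilon_i$. Order the observations lying in $[x-v,x+v]$. A sum over an interval is a difference of two partial sums, so Doob's inequality gives the first bound. Next, $|H_{h,t}\xi|\le O_{2v}/v$ for $v\le h\le2v$, and $\int P([x-2v,x+2v])\,dx=4v$. Summing over $v=\eta,2\eta,4\eta,\dots$ gives the second bound.
\end{proof}

\subsection{Lower bounds for every rule}

Define
\[
\rho(n,B)=\min\{n^{-2/3}B^{-1/3},\;n^{-4/7}B^{-5/7}\}+n^{-8/9}.
\]

\begin{theo}\label{teo:lower}
Assume (A). There are $c>0$ and $n_0$ such that, for all $n\ge n_0$ and $B\ge1$:
\begin{enumerate}
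\item[(i)] $R\ge c\,\rho(n,B)$ for BagHist with any rule;
\item[(ii)] $R\ge c\,n^{-4/5}$ for BagFP and BagKDE with any rule, and for BagHist with any data-free rule.
\end{enumerate}
\end{theo}

\begin{proof}
We treat the three methods together. We first show that a small risk forces small widths, and then that small widths leave the noise near a mode uncancelled. Assume $R<\infty$ and put
\[
R'=R+1/n,\qquad \Delta^2=\E\min(h,1)^2 .
\]
Let $D$ and $D_S$ be the distribution functions of the signed measures $\xi$ and $S\xi$. By \eqref{eq:S}, $D_S(x)=\int K(u)\,\xi(\{y:m(y)\le x-hu\})\,du$. The set in this formula is a half-line whose endpoint is within $h(1+|u|)$ of $x$. Therefore
\begin{equation}\label{eq:D}
|D_S|\le O_\infty,\qquad |D_S(x)-D(x)|\le\int K(u)\,O_{h(1+|u|)}(x)\,du .
\end{equation}

\medskip\noindent(1) \emph{The widths are small.}
In the three cases, the kernel $s(x,y)=K_h(x-m(y))$ has integral one in each variable. Consequently
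\begin{equation}\label{eq:energy}
\langle f-Sf,f\rangle=\frac12\iint s(x,y)\bigl(f(x)-f(y)\bigr)^2dx\,dy\;\ge\;c\min(h,1)^2 .
\end{equation}
To check the inequality, fix an interval $I_0$ on which $|f'|\ge c$.
\begin{itemize}
\item \emph{BagHist.} The left side is $\|f-H_{h,t}f\|^2$. The grid cuts $I_0$ into at most $|I_0|/h+2$ pieces, and a piece of length $a$ contributes at least $ca^3$. Convexity gives the bound.
\item \emph{BagFP.} The kernel $s$ is at least half the kernel of the histogram.
\item \emph{BagKDE.} The middle term is $\frac12\int K(u)\|f-f(\cdot-hu)\|^2du$. Moreover $\|f-f(\cdot-v)\|\ge c\min(|v|,1)$. For small $v$ this follows from $I_0$. For $v\neq0$ the norm is continuous and positive, with limit $\sqrt2\|f\|$ at infinity.
\end{itemize}
Now $\langle f-Sf,f\rangle=\langle f-S\mu,f\rangle-\int D_Sf'$. By \eqref{eq:R}, \eqref{eq:D} and Lemma \ref{lem:noise}, its expectation is at most $\|f\|R^{1/2}+Cn^{-1/2}$. For the histogram we also have $\|H_{h,t}\mu-f\|\ge\|H_{h,t}f-f\|$. Thus \eqref{eq:energy} and \eqref{eq:R} give
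\begin{equation}\label{eq:small}
\Delta^4\le CR'\quad\text{for the three methods},\qquad \Delta^2/B\le CR\quad\text{for BagHist}.
\end{equation}

\medskip\noindent(2) \emph{A test function aligned with the noise.}
Take a point where $f>0$ and $f'=0$. A maximum of $f$ is such a point, and it exists by (A). After a translation, this point is $0$. Let $1/n\le\ell\le\ell_0$, with $\ell_0\le1$ a small constant, and put
\[
\varphi_j(x)=\ell^{-1/2}\sin(\pi x/\ell)\,e_{j/\ell}(x)\,\ind_{[0,\ell]}(x).
\]
We have $P(|\varphi_j|^2)\ge f(0)/4$, $|P(\varphi_j)|^2\le\|f\|_\infty^2\ell$, $P(|\varphi_j|^2)\le\|f\|_\infty$ and $P(|\varphi_j|^4)\le\|f\|_\infty n$. So $\xi_0(\varphi_j)$ has second absolute moment at least $c/n$ and fourth absolute moment at most $C/n^2$. By H\"older's inequality, $\E|\xi_0(\varphi_j)|\ge c_1n^{-1/2}$.

For an integer $d\ge1$ let $g=\sum_{j=1}^ds_j\varphi_j$, where $|s_j|=1$ and $s_j\xi_0(\varphi_j)=|\xi_0(\varphi_j)|$. The function $g$ depends only on $\LL$ and is Lipschitz. It satisfies $\int|g|\le\|g\|\le\sqrt d$ and $\|g'\|\le3\pi d^{3/2}/\ell$. Integration by parts gives
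\begin{equation}\label{eq:three}
\xi(g)=\underbrace{\int g\,(S\mu-f)}_{\rm(I)}+\underbrace{\int g'\,(D_S-D)}_{\rm(II)}-\underbrace{\int g\,(Sf-f)}_{\rm(III)} .
\end{equation}
The left side has expectation $\E\xi_0(g)\ge c_1d/\sqrt n$.

\medskip\noindent(3) \emph{The three terms.}

(I) Conditioning on $\LL$ and using \eqref{eq:R}, we get $|\E({\rm I})|\le\sqrt{dR}$.

(II) Let $\Omega(v)^2=\int_0^\ell O_v(x)^2dx$. This is nondecreasing in $v$, and $\E\Omega(v)^2\le C\ell\min(v,1)/n$. For $z\ge1$,
\[
\Omega(zh)\le\Omega(z\Delta)+\sum_{l\ge0:\,2^l\Delta\le1}\Omega(2^{l+1}z\Delta)\,\ind_{\{h>2^l\Delta\}}+\Omega(\infty)\,\ind_{\{h>1\}} .
\]
The events have probabilities at most $4^{-l}$ and $\Delta^2$. The Cauchy--Schwarz inequality then gives $\E\Omega(zh)\le C(z\ell\Delta/n)^{1/2}$, however $h$ depends on the data. By \eqref{eq:D},
\[
\E|({\rm II})|\le C\frac{d}{\sqrt n}\Bigl(\frac{d\Delta}{\ell}\Bigr)^{1/2}.
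\]

(III) Put $\kappa=0$ in the cases listed in (ii), and $\kappa=\ell\sup_{[0,\ell]}|f''|$ for BagHist with a general rule. We claim that
\begin{equation}\label{eq:III}
|\E({\rm III})|\le C\sqrt d\,\bigl(\sqrt{R'}+\kappa\Delta^{3/2}\bigr).
\end{equation}
\begin{itemize}
\item \emph{BagFP and BagKDE.} Taylor's formula gives $\|Sf-f\|_\infty\le Ch^2$, and always $\|Sf-f\|_\infty\le\|f\|_\infty$. So $\E|({\rm III})|\le C\sqrt d\,\Delta^2$, and \eqref{eq:small} applies.

\item \emph{BagHist, data-free rule.} Here $S$ is independent of $(\LL,\mu)$. Hence $\E({\rm III})=\int(\E g)(\E\bar f-f)$, which is at most $\sqrt{dR}$ in modulus.

\item \emph{BagHist, general rule.} The event $h>1$ contributes at most $C\sqrt d\,\Delta^2$. Let $h\le1$. Then $H_{h,t}f(x)-f(x)=(m(x)-x)f'(x)+O(h^2)$ uniformly, and in $L^2[0,\ell]$
\begin{equation}\label{eq:saw}
m(x)-x=h\sum_{l\ne0}\frac{e_{l/h}(x-t)}{2\pi il}.
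\end{equation}
The function $\chi(u)=f'(\ell u)\sin(\pi u)$ vanishes at $0$ and $1$. Since $f'(0)=0$, we have $|\chi|+|\chi'|\le C\kappa$ on $[0,1]$. Fix $\omega\ne0$ and put $a_j=\int_0^1\chi\,e_{j+\omega\ell}$. Bessel's inequality for $\chi$ and $\chi'$ gives $\sum_j(1+(j+\omega\ell)^2)|a_j|^2\le C\kappa^2$. Therefore
\[
\Bigl|\int gf'e_\omega\Bigr|^2=\ell\,\Bigl|\sum_{j=1}^ds_ja_j\Bigr|^2\le C\ell\kappa^2\sum_{j=1}^d\frac1{1+(j+\omega\ell)^2}\le\frac{C\kappa^2d}{|\omega|}.
\]
In the last step, the sum is bounded by a constant if $|\omega|\ell\le2d$, and otherwise each term is at most $1/(|\omega|\ell)$. Using this with $\omega=l/h$ in \eqref{eq:saw}, and summing $|l|^{-3/2}$, we obtain $|({\rm III})|\le C\sqrt d\,(\kappa h^{3/2}+h^2)$. Jensen's inequality and \eqref{eq:small} give \eqref{eq:III}.
\end{itemize}

Now take $d=\lfloor\epsilon\ell/\Delta\rfloor$, with a constant $\epsilon$ so small that $\E|({\rm II})|\le c_1d/(2\sqrt n)$. Taking expectations in \eqref{eq:three}, dividing by $\sqrt d$ and squaring, we find
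\begin{equation}\label{eq:master}
\frac{\ell}{n\Delta}\le C\bigl(R'+\kappa^2\Delta^3\bigr)\qquad\text{whenever }\max(1/n,\Delta/\epsilon)\le\ell\le\ell_0 .
\end{equation}

\medskip\noindent(4) \emph{Conclusion.}
In the cases of (ii), take $\ell=\ell_0$. If $\Delta>\epsilon\ell_0$, then $R'\ge c$ by \eqref{eq:small}. Otherwise $R'\ge c(\Delta^4+(n\Delta)^{-1})\ge cn^{-4/5}$.

For (i), suppose that $\kappa\le C\ell^k$. This always holds with $k=1$, and larger $k$ will be used in Section \ref{sec:ex}. Put $\eta_k=n^{-2k/(10k-1)}$. If $\Delta\ge\eta_k$, then $R'\ge c\Delta^4\ge c\eta_k^4$. If $\Delta<\eta_k$, take
\[
\ell=\epsilon_1\min\{1,(n\Delta^4)^{-1/(2k-1)}\}\ge\epsilon_1n^{-1/(10k-1)},
\]
with a small constant $\epsilon_1\le\ell_0$. This is admissible in \eqref{eq:master} for large $n$. Since $\kappa^2\Delta^3\le C\epsilon_1^{2k-1}\ell/(n\Delta)$, we get $R'\ge c\ell/(n\Delta)\ge c\eta_k^4$. In both cases
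\begin{equation}\label{eq:lowk}
R'\ge c\,n^{-8k/(10k-1)} .
\end{equation}
Let $k=1$. When $\Delta\ge\eta_1$ we have $\Delta^4\ge n^{-2}\Delta^{-5}$. So both cases, together with \eqref{eq:small}, also give
\[
R'\ge c\Bigl(\frac{\Delta^2}B+\min\Bigl\{\frac1{n\Delta},\frac1{n^2\Delta^5}\Bigr\}\Bigr)\ge c\min\{n^{-2/3}B^{-1/3},\,n^{-4/7}B^{-5/7}\}.
\]
The last step uses geometric means with weights $(\frac13,\frac23)$ and $(\frac57,\frac27)$. Finally, $1/n=o(n^{-8/9})$, so $R'$ can be replaced by $R$ in all these bounds for large $n$.
\end{proof}

\subsection{A rule that attains the bound}

The rule is given in Figure \ref{algo}. It is a deterministic function of the bootstrap sample, and it depends on $n$ and $B$ but not on $f$.

\begin{figure}[ht]
\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
The input is a bootstrap sample $\LL^*$ with empirical measure $\mu=\sum_j\alpha_j\delta_{y_j}$, where $y_1<y_2<\cdots$ are its distinct values.
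\begin{enumerate}
\item Compute the pilot $\tilde f=\int_{|\omega|\le n^{1/9}}\mu(e_{-\omega})\,e_\omega\,d\omega$.
\item For a list $\vartheta=(\vartheta_j)$ containing one pair $(h,t)$ for each distinct value, put
\[
J_g(\vartheta)=\Bigl\|\sum_j\alpha_jH_{\vartheta_j}\mu-g\Bigr\|^2+\frac1B\sum_j\alpha_j\|H_{\vartheta_j}\mu-g\|^2 .
\]
In a fixed enumeration of the rational lists, let $\hat\vartheta$ be the first with $J_{\tilde f}(\hat\vartheta)\le\inf J_{\tilde f}+1/n$.
\end{enumerate}
{\bf Output:} the pair $\hat\vartheta_j$, where $y_j$ is the value drawn first in $\LL^*$.
\end{minipage}}
\end{center}
\caption{Selection of the width and the origin.}\label{algo}
\end{figure}

Rational lists give the same infimum as all lists. Indeed, a slight decrease of $t$ puts every $y_j$ in the interior of its bin and changes $H_{h,t}\mu$ by an arbitrarily small amount in $L^2$. At the new pair, $H_{h,t}\mu$ is continuous in $(h,t)$. The rule is therefore well defined and measurable.

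\begin{theo}\label{teo:upper}
Assume (S) and (M$_1$). BagHist with the rule of Figure \ref{algo} satisfies $R\le C\rho(n,B)$ for all $n$ and $B$.
\end{theo}

The proof needs two lemmas and a proposition. The first lemma shows that it is enough to exhibit a good mixture of histograms, and that we may use $f$ to build it.

\begin{lemma}\label{lem:reduce}
Assume (S). Let $1/n\le\eta\le1$, and let $Q$ be a probability measure on the pairs $(h,t)$ with $h\ge\eta$, which may depend on $\mu$ and $f$. The rule of Figure \ref{algo} satisfies
\[
R\le C\Bigl\{\E\Bigl\|\int H_{h,t}\mu\,dQ-f\Bigr\|^2+\frac1B\Bigl(\E\int h^2dQ+\frac1{n\eta}\Bigr)+n^{-8/9}\Bigr\}.
\]
\end{lemma}

\begin{proof}
Given $\LL$ and $\mu$, the value drawn first is $y_j$ with probability $\alpha_j$. By \eqref{eq:R} and Jensen's inequality, $R\le\E J_f(\hat\vartheta)$. Using $J_{g_1}\le2J_{g_2}+4\|g_1-g_2\|^2$ twice, we get
\[
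J_f(\hat\vartheta)\le4\inf J_f+12\|\tilde f-f\|^2+2/n .
\]
Plancherel's formula, Lemma \ref{lem:noise} and (S) give $\E\|\tilde f-f\|^2\le Cn^{-8/9}$.

Draw the $\vartheta_j$ independently from $Q$ and average $J_f(\vartheta)$. Since $\sum_j\alpha_j^2=\sigma^2$ almost surely,
\[
\inf J_f\le\Bigl\|\int H_{h,t}\mu\,dQ-f\Bigr\|^2+\Bigl(\sigma^2+\frac1B\Bigr)\int\|H_{h,t}\mu-f\|^2dQ .
\]
By orthogonality and the Poincar\'e inequality on each bin, the last integrand is at most $Y_\eta+\min(\|f\|^2,h^2\|f'\|^2)$. Lemma \ref{lem:noise} gives $\E Y_\eta\le C/(n\eta)$ and $\E[\sigma^2(Y_\eta+\|f\|^2)]\le C/n$, which ends the proof.
\end{proof}

The second lemma describes the effect of a nonuniform origin. A uniform origin gives the classical identity \cite{ash}
\begin{equation}\label{eq:ash}
\frac1h\int_0^hH_{h,t}\nu\,dt=\Lambda_h*\nu ,
\end{equation}
because $x$ and $y$ share a bin for a proportion $\Lambda((x-y)/h)$ of the origins. When $\omega h$ is a nonzero integer, define
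\[
G_{\omega,h}\nu=\frac{2\pi i\omega}{h}\int_0^he_\omega(t)\,H_{h,t}\nu\,dt .
\]

\begin{lemma}\label{lem:G}
Assume (S).
\begin{enumerate}
\item[(a)] $\|G_{\omega,h}f-f'e_\omega\|\le h\|f''\|$.
\item[(b)] For nonrandom $\omega,\omega'$ and $h,h'\ge\lambda\ge1/n$, with $\omega h$ and $\omega'h'$ nonzero integers,
\[
\bigl(\E|\langle G_{\omega,h}\xi,G_{\omega',h'}\xi\rangle|^2\bigr)^{1/2}\le\frac{C}{n\lambda^3}\bigl(|\FF f(\omega-\omega')|+\lambda^{1/2}\bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Parametrize the origin by the left end $s\in(x-h,x]$ of the bin containing $x$. As $e_\omega$ has period $h$,
\begin{align}
G_{\omega,h}\nu(x)&=\frac{2\pi i\omega}{h^2}\int_{x-h}^xe_\omega(s)\,\nu([s,s+h))\,ds\notag\\
&=\frac1{h^2}\int_{|y-x|<h}\sgn(y-x)\bigl(e_\omega(x)-e_\omega(y)\bigr)\,\nu(dy).\label{eq:G}
\end{align}

(a) On $[-h,h]$, the function $\sgn(u)(1-e_\omega(u))$ is bounded by $2$, has integral $0$ and has first moment $h^2$. Put $y=x+u$ in \eqref{eq:G} and use $\|f(\cdot+u)-f-uf'\|\le u^2\|f''\|/2$.

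(b) Let $\gamma(y,z)=\langle G_{\omega,h}\delta_y,G_{\omega',h'}\delta_z\rangle$. Formula \eqref{eq:G} gives
\[
|\gamma|\le8\lambda^{-3},\qquad\int|\gamma(y,z)|\,dz\le16\lambda^{-2},\qquad\gamma(y,y)=e_{\omega-\omega'}(y)\,\gamma(0,0).
\]
Since $f$ is bounded, $\E|\gamma(X_1,X_2)|^2\le C\lambda^{-5}$. The inner product in (b) equals $\sum_{i,j}w_iw_j\gamma^\circ(X_i,X_j)$, where $\gamma^\circ$ is $\gamma$ centred under $P$ in each variable.

We compute second moments given $w$. The part $i\ne j$ is degenerate, so its second moment is at most $C\sigma^4\lambda^{-5}$. By Jensen's inequality, the three centring terms in the part $i=j$ obey the same bound. What remains is $\gamma(0,0)\sum_iw_i^2e_{\omega-\omega'}(X_i)$, whose second moment is at most
\[
C\lambda^{-6}\Bigl(\sigma^4|\FF f(\omega-\omega')|^2+\sum_iw_i^4\Bigr).
\]
Take expectations and use $n^{-3}\le\lambda n^{-2}$.
\end{proof}

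We can now build the mixture that cancels the noise. Recall that $\eta_k=n^{-2k/(10k-1)}$.

\begin{prop}\label{prop:cancel}
Assume (S) and (M$_k$), and put $\theta=1-1/(2k)$. Let $n^{-1/4}\le\eta\le\eta_k$ and $\tau=(n\eta^4)^{-1/\theta}$. There is a probability measure $Q$ on the pairs $(h,t)$ with $h\ge\eta$, depending on $\mu$ and $f$, such that
\[
\E\Bigl\|\int H_{h,t}\mu\,dQ-f\Bigr\|^2\le C\tau\eta^3,\qquad\E\int h^2dQ\le C\eta^2 .
\]
\end{prop}

\begin{proof}
The range of $\eta$ means exactly that $\eta\le\tau\le1$. In particular $\eta^4\le\tau\eta^3$. By (M$_k$), for every $v>0$,
\begin{equation}\label{eq:V}
V(v):=\E\frac1{\max(v,f'(X_1)^2)}=\int_v^\infty\Prob\bigl(f'(X_1)^2\le u\bigr)\frac{du}{u^2}\le Cv^{-\theta}.
\end{equation}
Hence $V(\tau)/n\le C\eta^4$.

\medskip\noindent(1) \emph{The noise divided by $f'$.}
For $\omega\ne0$ put
\[
\beta(\omega)=\max\Bigl(|\omega|\eta,\frac1{|\omega|\eta}\Bigr),\qquad q_\omega=\frac1{f'}\,\ind_{\{f'^2\ge\tau\beta(\omega)\}},\qquad\zeta(\omega)=\xi(q_\omega e_{-\omega}).
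\]
As $f'$ is bounded, $\zeta$ is bounded and vanishes near $0$ and near infinity. Also $\zeta(-\omega)=\overline{\zeta(\omega)}$. We have $P(q_\omega^2)\le V(\tau\beta(\omega))$, $q_\omega^2\le1/\tau$ and $n^2\tau\eta^4\ge1$. Lemma \ref{lem:noise} therefore gives
\begin{equation}\label{eq:zeta}
\E|\zeta(\omega)|^2\le C\eta^4\beta(\omega)^{-\theta},\qquad\E|\zeta(\omega)|^4\le C\eta^8 .
\end{equation}
Let $Z=\int|\zeta(\omega)|\,d\omega/|\omega|$, and let $\lambda$ be the smallest of $\eta,2\eta,4\eta,\dots$ with $\lambda^2\ge Z$. Then $\lambda^2\le\eta^2+4Z$. Since $\int\beta^{-\theta/2}d\omega/|\omega|=8/\theta$, Minkowski's inequality yields
\begin{equation}\label{eq:Z}
\E Z^2\le\E\lambda^4\le C\eta^4 .
\end{equation}

\medskip\noindent(2) \emph{The law of the width.}
The frequency $\omega$ will be produced by histograms of width
\[
h_\omega=\lceil\lambda|\omega|\rceil/|\omega|\in[\lambda,\lambda+1/|\omega|].
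\]
Note that $\omega h_\omega$ is a nonzero integer. Put
\[
N_\lambda(\omega)=\min\{1,(\pi\lambda\omega)^{-2}\},\qquad p(\omega)=2\pi|\omega|\,N_\lambda(\omega)\,|\zeta(\omega)|,\qquad W=\int p(\omega)\,d\omega .
\]
Then $W\le2Z/(\pi\lambda^2)<1$. Since $N_\lambda(\omega)^{1/2}h_\omega\le2/|\omega|$, we also have
\begin{equation}\label{eq:cost}
\int p(\omega)h_\omega^2\,d\omega\le8\pi Z,\qquad\int N_\lambda(\omega)|\zeta(\omega)|h_\omega\,d\omega\le2Z .
\end{equation}
With uniform origins, these widths would produce the kernel
\[
\bar\Lambda=(1-W)\Lambda_\lambda+\int p(\omega)\Lambda_{h_\omega}\,d\omega .
\]
Its Fourier transform $M=\FF\bar\Lambda$ is a mixture of the functions $(\sin(\pi h\omega)/(\pi h\omega))^2$ with $h\ge\lambda$. So $M$ is even, $0\le M\le N_\lambda\le N_\eta$, and $|\omega M'(\omega)|\le C$. Distinguishing $|s|\le|\omega|/2$ from the opposite case, we deduce
\begin{equation}\label{eq:M}
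|M(\omega+s)-M(\omega)|\le C\min(1,|s|/|\omega|).
\end{equation}

\medskip\noindent(3) \emph{The law of the origin.}
Let $a=M\zeta$. We define $Q$ in two parts. With probability $1-W$, the width is $\lambda$ and the origin is uniform on $[0,\lambda)$. On the remaining mass, the width is $h_\omega$ and $(\omega,t)$ has the density
\[
\frac1{h_\omega}\Bigl[p(\omega)-\operatorname{Re}\bigl(2\pi i\omega\,a(\omega)\,e_\omega(t)\bigr)\Bigr],\qquad0\le t<h_\omega .
\]
This is nonnegative because $M\le N_\lambda$. Its integral in $t$ is $p(\omega)$, so the law of the width is the one fixed in step (2). By \eqref{eq:Z} and \eqref{eq:cost}, $\int h^2dQ\le C\lambda^2$ and $\E\int h^2dQ\le C\eta^2$.

Write $G_\omega=G_{\omega,h_\omega}$. By \eqref{eq:ash},
\[
\int H_{h,t}\mu\,dQ=\bar\Lambda*\mu-\operatorname{Re}\int a(\omega)\,G_\omega\mu\,d\omega .
\]
The function $\int a(\omega)e_\omega\,d\omega$ is real. The error of the mixture is therefore $T_1+T_2-T_3$, where
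\begin{align*}
T_1&=\bar\Lambda*f-f-\operatorname{Re}\int a(\omega)\,(G_\omega f-f'e_\omega)\,d\omega,\\
T_2&=\bar\Lambda*\xi-f'\int a(\omega)\,e_\omega\,d\omega,\qquad T_3=\operatorname{Re}\int a(\omega)\,G_\omega\xi\,d\omega .
\end{align*}

\medskip\noindent(4) \emph{The three errors.}
\begin{itemize}
\item \emph{Remaining bias.} We have $\|\Lambda_h*f-f\|\le h^2\|f''\|$. With Lemma \ref{lem:G}(a) and \eqref{eq:cost}, this gives $\|T_1\|\le C\lambda^2$. Hence $\E\|T_1\|^2\le C\eta^4$.

\item \emph{Remaining noise.} Let $\phi=\FF(f')$. By (S), $\int|\phi(s)|(1+|s|^{1/2})\,ds<\infty$. We have
\[
\FF T_2(\omega)=M(\omega)\,\xi(e_{-\omega})-\int\phi(s)\,M(\omega-s)\,\zeta(\omega-s)\,ds .
\]
Since $f'=\int\phi(s)e_s\,ds$, this equals $E_0(\omega)+\int\phi(s)\{E_{1,s}(\omega)+E_{2,s}(\omega)\}\,ds$, with
\begin{align*}
E_0(\omega)&=M(\omega)\,\xi\bigl((1-f'q_\omega)e_{-\omega}\bigr),\\
E_{1,s}(\omega)&=M(\omega)\,\xi\bigl((q_\omega-q_{\omega-s})e_{s-\omega}\bigr),\\
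E_{2,s}(\omega)&=\bigl(M(\omega)-M(\omega-s)\bigr)\,\zeta(\omega-s).
\end{align*}
The function $M$ is random, so we replace it by its deterministic bounds before taking expectations.

Fix $y$ and let $v=f'(y)^2/\tau$. As a function of $\omega$, $f'(y)q_\omega(y)$ is the indicator of the set $A_y=\{\omega:1/v\le|\omega|\eta\le v\}$. This set is empty if $v<1$, and is a union of two intervals otherwise. Direct integration gives
\[
\int_{\RR\setminus A_y}N_\eta(\omega)^2\,d\omega\le\frac{C}{\eta\max(1,v)} .
\]
By Lemma \ref{lem:noise}(a) and \eqref{eq:V}, $\E\|E_0\|^2\le C\tau V(\tau)/(n\eta)\le C\tau\eta^3$.

The sets $A_y$ and $A_y+s$ differ on a set of measure at most $4|s|$. Thus $\E\|E_{1,s}\|^2\le8|s|V(\tau)/n\le C|s|\eta^4$. By \eqref{eq:zeta} and \eqref{eq:M},
\[
\E\|E_{2,s}\|^2\le C\eta^4\int\min(1,s^2/\omega^2)\,d\omega\le C|s|\eta^4 .
\]
Minkowski's inequality in $s$ and Plancherel's formula give $\E\|T_2\|^2\le C\tau\eta^3$.

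\item \emph{Noise created by the nonuniform origins.} For a nonrandom $u\in\{\eta,2\eta,4\eta,\dots\}$, let $\Gamma_u(\omega,\omega')$ be $\langle G_\omega\xi,G_{\omega'}\xi\rangle$ computed with $u$ in place of $\lambda$. Whatever the value of $\lambda$,
\[
\|T_3\|^2\le\sum_u\iint N_u(\omega)N_u(\omega')\,|\zeta(\omega)\zeta(\omega')\Gamma_u(\omega,\omega')|\,d\omega\,d\omega' .
\]
Apply H\"older's inequality with exponents $4,4,2$, then \eqref{eq:zeta} and Lemma \ref{lem:G}(b). Since $N_u\le1$, $\int N_u\le C/u$ and $\FF f$ is integrable,
\[
\E\|T_3\|^2\le C\sum_u\frac{\eta^4}{nu^3}\bigl(u^{-1}+u^{-3/2}\bigr)\le\frac{C\eta^{1/2}}{n\eta}\le\frac{C\tau^{1-\theta}}{n\eta}=C\tau\eta^3 .
\]
The third inequality uses $\eta\le\tau\le1$ and $1-\theta\le1/2$.
\end{itemize}
Adding the three bounds proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo:upper}]
Suppose first that $B\le n^{1/4}$. In Lemma \ref{lem:reduce}, take the fixed width $\eta=(B/n)^{1/3}$ and a uniform origin. By \eqref{eq:ash}, the first term is at most $C(\eta^4+(n\eta)^{-1})$. As $\eta^4\le1/n$, we get $R\le C(n^{-2/3}B^{-1/3}+n^{-8/9})$.

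For $k=1$ we have $\tau\eta^3=n^{-2}\eta^{-5}$. Lemma \ref{lem:reduce} and Proposition \ref{prop:cancel} give
\[
R\le C\bigl(n^{-2}\eta^{-5}+\eta^2/B+n^{-8/9}\bigr)\qquad\text{for }n^{-1/4}\le\eta\le n^{-2/9}.
\]
If $n^{1/4}\le B\le n^{4/9}$, the choice $\eta=(B/n^2)^{1/7}$ gives $R\le Cn^{-4/7}B^{-5/7}$. If $B\ge n^{4/9}$, the choice $\eta=n^{-2/9}$ gives $R\le Cn^{-8/9}$. In each range the bound has the order of $\rho(n,B)$.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Usual densities and the number of bootstrap samples}

Let $F$ be the distribution function of $f$. For a twice continuously differentiable $f$, condition (M$_1$) holds if there is a compact interval on which $f'$ and $f''$ have no common zero, and outside which $|f'|\ge c\min(F,1-F)$. Indeed, the part of $\{|f'|\le r\}$ inside the interval has length $O(r)$. The part outside has probability at most $2r/c$, because $F(X_1)$ is uniform.

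Theorems \ref{teo:lower} and \ref{teo:upper} thus apply to the normal and $\chi^2_{10}$ densities, the first two simulation models of \cite{bc}. They also apply to every finite normal mixture without a degenerate critical point. Table \ref{tab} gives the resulting orders. With a bounded $B$, no rule improves on the rate of a single histogram. The best MISE is $o(n^{-4/5})$ exactly when $B/n^{8/25}\to\infty$, and its order stops improving at $B=n^{4/9}$.

\begin{table}[ht]\centering
\begin{tabular}{ll}\hline
Number of bootstrap samples & Order of the best MISE\\\hline
$1\le B\le n^{1/4}$ & $n^{-2/3}B^{-1/3}$\\
$n^{1/4}\le B\le n^{4/9}$ & $n^{-4/7}B^{-5/7}$\\
$B\ge n^{4/9}$ & $n^{-8/9}$\\\hline
\end{tabular}
\caption{BagHist under (A), (S) and (M$_1$).}\label{tab}
\end{table}

\subsection{Densities with a flat mode}

The normal density shows that further smoothness does not improve the exponent $8/9$. A single flat mode, on the other hand, lowers it.

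\begin{theo}\label{teo:flat}
Assume (A), (S) and (M$_k$) for some $k\ge1$. Suppose that there is a point $x_0$ with $f(x_0)>0$, $f'(x_0)=0$ and $|f''(x)|\le C|x-x_0|^{k-1}$ near $x_0$. For $B\ge n$ and $n$ large, the infimum over all rules of the MISE of BagHist has the exact order
\[
n^{-8k/(10k-1)} .
\]
The rule of Figure \ref{algo}, which does not use $k$, attains this order.
\end{theo}

\begin{proof}
In the proof of Theorem \ref{teo:lower}, place the test function at $x_0$. Then $\kappa\le C\ell^k$, and \eqref{eq:lowk} is the lower bound. For the upper bound take $\eta=\eta_k$ in Proposition \ref{prop:cancel}, so that $\tau=\eta_k$. Lemma \ref{lem:reduce} gives $R\le C(\eta_k^4+1/n+n^{-8/9})\le C\eta_k^4$.
\end{proof}

For instance, the density proportional to $e^{-x^4}$ has $k=3$ and best rate $n^{-24/29}$. Hence (M$_1$) cannot be dropped from Theorem \ref{teo:upper}. As $k\to\infty$ the exponent tends to $4/5$.

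\section{Conclusions}\label{sec:concl}

Under (A), (S) and (M$_1$), we have found the order of the smallest MISE of bagged equal-width histograms, jointly in $n$ and $B$. With enough bootstrap samples it is $n^{-8/9}$, while BagFP and BagKDE cannot pass $n^{-4/5}$ under any rule. The gain comes from the first order bias of the histogram, and it is available only when the grid depends on the data.

The rule of Figure \ref{algo} serves to show that the lower bound is sharp. Its pilot already converges at the rate $n^{-8/9}$, and we make no claim about its computational cost. It selects the origin as well as the width, so our upper bounds do not apply to a fixed origin or to the cross-validation used in \cite{bc}. All constants depend on $f$. Their sharp values and the multivariate case are not addressed here.

\end{document}
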